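# Nonparametric Inference on the Incubation Distribution from Duration Times Alone, with a Minimum Incubation Period and Unknown Mixed-Exponential Exposure

Claude

*Autonomous unpublished manuscript*

*Abstract:* A forward follow-up study records the time from leaving an epidemic region to the onset of symptoms. Inference under the mixture forward–incubation-time model assumes a parametric incubation distribution, a constant infection risk before departure, and no infection afterwards. We replace the parametric family by a positive minimum incubation period, and the constant risk by an unknown mixture of exponential growth curves. If nobody is infected after departure, the duration times alone identify the incubation distribution and, up to scale, the exposure curve.

For inference we assume a finite mean, a known positive lower bound on the incubation period, and a known bound on the growth rates and on the risk before departure relative to that at departure. We obtain an inversion formula and a finite-sample upper confidence band for the incubation survival function. The band is valid under arbitrary infection after departure. If the later risk is non-increasing with a finite first moment, it cannot be detected, and the formula returns the sharp upper bound on the survival function. Our estimator converges to this bound at the root-$n$ rate whenever the unknown number of growth rates is finite. For incubation periods in a fixed bounded interval and no later infection, the minimax risk is $n^{-\{\gamma+o(1)\}/\log\log n}$ with an explicit $\gamma$, and the same estimator attains it.

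## 1. Introduction

The incubation period, from infection to first symptoms, determines how long exposed people should be quarantined. It is hard to measure because the time of infection is rarely known. Qin et al. (2020) avoided this difficulty by following people who left Wuhan without symptoms of COVID-19 and recording the *duration time* $T$ from departure to onset. Write $F$, $f$ and $\mu$ for the distribution function, density and mean of the incubation period, and put $S=1-F$. Their *mixture forward–incubation-time model* gives $T$ the density

$$h(t)=pf(t)+(1-p)S(t)/\mu,\qquad t>0,\tag{1.1}$$

where $p$ is the proportion infected at departure. Deng et al. (2021) developed likelihood inference for two-parameter families $f$. For such families, Wang et al. (2022) gave identifiability conditions and a likelihood ratio test of exponentiality.

This analysis has three restrictions. First, $f$ is parametric, and Wang et al. (2022) asked which assumptions would identify $(p,f)$ nonparametrically. Second, the term $S/\mu$ presumes a constant risk before departure, whereas an early epidemic grows. Third, nobody is infected after departure. Wang et al. (2022) left this third portion of the cohort as another open problem.

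We address the three together. Let $\nu$ be the intensity measure of infection times, with departure at time zero:

$$\nu(dx)=w(x)I(x<0)\,dx+q\,\delta_0(dx)+\eta(dx),\qquad w(x)=\int e^{rx}\rho(dr).\tag{1.2}$$

Here $q\ge0$, $\rho$ is a finite measure of growth rates on $[0,\infty)$, and $\eta$ is any finite measure on $(0,\infty)$. All three are unknown. For a distribution $F$ on $(0,\infty)$, the duration time has distribution

$$H(A)=(F*\nu)(A)/m,\quad A\subset(0,\infty),\qquad m=(F*\nu)(0,\infty),\tag{1.3}$$

where we require $0<m<\infty$; see Section S1. Model (1.1) is the case $q=p$, $w\equiv(1-p)/\mu$ and $\eta=0$. The curves $w$ in (1.2) also cover exponential growth at an unknown rate and arbitrary heterogeneity in that rate. We observe only independent copies $t_1,\ldots,t_n$ of $T$.

Our method rests on one observation. Discount the durations by a mixture of exponentials $\omega$, and form

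$$S_\omega(t)=\frac{\mathbb E\{\omega(T-t)I(T>t)\}}{\mathbb E\,\omega(T)},\qquad t\ge0.\tag{1.4}$$

Under the conditions of Section 2.2, some $\omega$ makes this curve equal to one on an initial interval where $F$ vanishes. Every such $\omega$ gives $S_\omega=S$ if there is no third portion, and $S_\omega\ge S$ otherwise. The requirement is linear in $\omega$, so estimation and confidence limits reduce to linear programs.

Earlier work uses different data or assumptions. Zhao et al. (2021) corrected for epidemic growth using the dates of each stay, and included a Bayesian nonparametric analysis. Groeneboom (2024) studied the nonparametric maximum likelihood estimator when infection is uniform on an observed window. Arntzen et al. (2023) measured by simulation the bias in upper percentiles caused by constant-risk and parametric assumptions. To our knowledge, identification from duration times alone, with both $F$ and $\nu$ infinite-dimensional, is new.

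Several of our tools come from elsewhere. Schwarz and Van Bellegem (2010) used a gap in the support of a signal to identify a Gaussian noise variance. The factorization in Theorem 2 is of Wiener–Hopf type and is related to those of Rogers (1983) and Kwaśnicki (2019) for Lévy processes with completely monotone jumps. The use of positivity at a finitely supported mixing measure follows Wu and Yang (2020) and Zhang and Volgushev (2025, 2026). Zhang and Volgushev also found a dichotomy between finite and infinite support, for likelihood ratios in Gaussian and Poisson mixtures. Our lower bounds combine standard moment matching with a perturbation of the complex zeros of the Laplace transform of $F$.

Section 2 treats identifiability and the third portion. Section 3 presents the estimator, the confidence band and their rates, and Section 4 discusses limitations. The proofs are collected in the supplementary material that follows.

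## 2. Identifiability of $(F,\nu)$

### 2.1 No Infection after Departure

Some restriction on $F$ is necessary, because every $H$ is also produced by the pair $(H,\delta_0)$. Either of the following suffices.

- **A1.** $F(t)=0$ for some $t>0$.
- **A2.** The support of $\rho$ is bounded. For every $k$, $F(t)$ is a finite, possibly empty, linear combination of positive non-integer powers of $t$, plus $o(t^k)$ as $t\downarrow0$.

**Theorem 1.** *Suppose that $(F_1,\nu_1)$ and $(F_2,\nu_2)$ give the same $H$ in model (1.3), with $\eta_1=\eta_2=0$. If both pairs satisfy A1, or both satisfy A2, then $F_1=F_2$ and $\nu_1$ is proportional to $\nu_2$.*

Under A1, the minimum incubation period need not be known, and $q$ may be zero. The following cases are immediate.

**Corollary 1.**

*(a) In model (1.1), $(p,f)$ is identifiable among all $p\in[0,1]$ and all densities with finite mean that satisfy A1.*

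*(b) Let $\eta=0$ and let $\rho$ be unknown with bounded support. Then $F$ is identifiable among the lognormal distributions, the Gamma distributions with non-integer shape, and the Weibull distributions with irrational shape.*

By Bernstein's theorem, a bounded smooth $w$ has the form in (1.2) exactly when $w$ and all its derivatives are nonnegative on $x<0$. No finite number of these inequalities would suffice for Theorem 1. To see this, let $F(1)=0$ and $\nu=\delta_0+e^xI(x<0)dx$. Put $U=(1-\epsilon)\delta_0+\epsilon u(x)dx$, where $u$ is a smooth density with compact support in $(-1/2,0)$. The pairs $(F*U,\nu)$ and $(F,U*\nu)$ satisfy A1 and give the same $H$. For fixed $k$, the density of $U*\nu$ and its first $k$ derivatives equal $e^x\{1+O(\epsilon)\}$ uniformly on $x<0$, so they are positive for small $\epsilon$.

### 2.2 An Inversion Formula and the Third Portion

Let $\tau>0$ and $Z>0$ be known constants. We use the following conditions.

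- **C1.** $F$ is concentrated on $[\tau,\infty)$ and has finite mean.
- **C2.** We have $q>0$. After scaling $\nu$ so that $q=1$, the measure $\rho$ is concentrated on $[0,Z)$ and $\int(Z-r)^{-1}\rho(dr)\le1$.
- **C3.** The measure $\eta$ has a non-increasing density, possibly zero, and $\int x\,\eta(dx)<\infty$.

Condition C2 holds if $q>0$, all growth rates are at most $R<Z$, and $w(0-)\le(Z-R)q$. In model (1.1) it reads $(1-p)/(p\mu)\le Z$.

Let $\mathcal W$ be the set of functions $\omega(y)=\int e^{-zy}\xi(dz)$, where $\xi$ is a probability measure on $[0,Z]$. We call $\omega\in\mathcal W$ a *balancing weight* if $S_\omega(t)=1$ for $0\le t<\tau$. This property depends only on $H$.

**Theorem 2.** *Assume model (1.3) and conditions C1–C2.*

*(a) A balancing weight exists.*

*(b) Every balancing weight satisfies $S(t)\le S_\omega(t)$ for all $t\ge0$. The two functions coincide if and only if $\eta=0$.*

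*(c) If C3 also holds, there are a distribution $G$ on $[0,\infty)$ and an exposure measure $\nu'$ with no third portion such that $(F*G,\nu')$ satisfies C1–C2 and gives the same $H$. Every balancing weight then gives*

$$S_\omega=S^+:=1-F*G.$$

*If $\rho$ has finite support, the growth-rate measure of $\nu'$ has the same support.*

Thus, under C1–C3, $S^+$ is the largest survival function compatible with $H$, and $S^+=S$ when $\eta=0$. Ignoring the third portion adds an independent nonnegative delay to the incubation period. In particular, a good fit of (1.1) with unspecified $f$ is no evidence that the third portion is absent. By part (b), the resulting error is on the safe side for quarantine, whatever $\eta$ may be.

**Example 1** (Equilibrium). In model (1.1), the construction in Section S4 gives $\omega(y)=e^{-zy}$ with $z=(1-p)/(p\mu)$.

**Example 2** (Exponential growth). If $q=1$, $w(x)=ce^{rx}$ and $\eta=0$, it gives $\omega(y)=\{r+ce^{-(r+c)y}\}/(r+c)$.

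## 3. Estimating the Incubation Distribution

### 3.1 Estimator and Confidence Band

For $\omega\in\mathcal W$, define

$$\Psi_{n,\omega}(t)=\frac1n\sum_{i=1}^n\omega(t_i-t)I(t_i>t),\qquad S_{n,\omega}(t)=\frac{\Psi_{n,\omega}(t)}{\Psi_{n,\omega}(0)}.$$

Let $\hat\omega$ minimize $\sup_{0\le t<\tau}|S_{n,\omega}(t)-1|$ over $\mathcal W$. A measurable minimizer exists by continuity and weak compactness in $\xi$. Our estimator is

$$\hat S_n=\min(1,S_{n,\hat\omega}).$$

For $0<\alpha<1$, put $\epsilon_n=\{\log(2/\alpha)/(2n)\}^{1/2}$. Let $\mathcal W_n$ consist of $\hat\omega$ and all $\omega\in\mathcal W$ with $\sup_{0\le t<\tau}|\Psi_{n,\omega}(t)-\Psi_{n,\omega}(0)|\le4\epsilon_n$. Define

$$L_n(t)=\inf_{\omega\in\mathcal W_n}\frac{\Psi_{n,\omega}(t)-4\epsilon_n}{\Psi_{n,\omega}(0)},\qquad U_n(t)=\sup_{\omega\in\mathcal W_n}\frac{\Psi_{n,\omega}(t)+4\epsilon_n}{\Psi_{n,\omega}(0)},$$

both truncated to $[0,1]$. After rescaling $\xi$ so that $\Psi_{n,\omega}(0)=1$, these optimizations are linear programs in the measure $\xi$. Below, $\|\cdot\|$ is the supremum norm.

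**Theorem 3.** *Assume model (1.3) and conditions C1–C2.*

*(a) For every $n$ and every $\eta$, $P\{S(t)\le U_n(t)\text{ for all }t\ge0\}\ge1-\alpha$.*

*(b) Under C3, $P\{L_n(t)\le S^+(t)\le U_n(t)\text{ for all }t\ge0\}\ge1-\alpha$ for every $n$. Moreover, $\|\hat S_n-S^+\|\to0$ and $\|U_n-L_n\|\to0$ almost surely.*

For example, $\inf\{t:U_n(t)\le0.05\}$ is an upper confidence bound, possibly infinite, for the 95th percentile of the incubation period.

### 3.2 When the Root-$n$ Rate Is Attained

Let $H_n$ be the empirical distribution function and $\Delta_n=\|H_n-H\|$, so that $\mathbb E\Delta_n=O(n^{-1/2})$. For $M>\tau$, let $\Theta_M$ be the set of pairs $(F,\nu)$ that satisfy C1–C2 with $F(M)=1$ and $\eta=0$.

**Theorem 4.**

*(a) Assume C1–C3, and let $\rho$ have finite support. There is a constant $C$, depending on $(F,\nu,\tau,Z)$, such that for every sample*

$$\|\hat S_n-S^+\|\le C\Delta_n,\qquad \|U_n-L_n\|\le C(\Delta_n+\epsilon_n).$$

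*Without C3, we still have $\sup_t\{S(t)-\hat S_n(t)\}\le C\Delta_n$.*

*(b) Let $(F,\nu)\in\Theta_M$, where $\rho$ has infinite support, the inequality in C2 is strict, and $F$ dominates a positive multiple of Lebesgue measure on $[\tau,M]$. Let $W_n$ be the maximal width of any band for $S$ with coverage at least $1-\alpha$ throughout $\Theta_M$. Then, for every $A<\infty$,*

$$\liminf_{n\to\infty}P_{F,\nu}(W_n\ge An^{-1/2})\ge1-2\alpha.$$

Part (a) covers Examples 1 and 2. In those models, protection against the whole infinite-dimensional class of exposure curves costs only a constant factor. The bound is also stable under misspecification. If the data come from a distribution within Kolmogorov distance $\epsilon$ of such an $H$, the error is at most $C\epsilon+O_p(n^{-1/2})$.

### 3.3 Minimax Rate

**Theorem 5.** *Let*

$$\gamma=\frac12\operatorname{arsinh}\left\{\frac{2\pi}{Z(M-\tau)}\right\}.$$

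*As $n\to\infty$,*

$$\inf_{\tilde S_n}\ \sup_{\Theta_M}\ \mathbb E\|\tilde S_n-S\|=\exp\left[-\{\gamma+o(1)\}\frac{\log n}{\log\log n}\right],$$

*where the infimum is over all estimators. The maximal risk of $\hat S_n$, which does not use $M$, satisfies the same formula.*

This rate is faster than every negative power of $\log n$ and slower than every negative power of $n$. The constant arises because the Laplace transform of a distribution on $[\tau,M]$ can vanish at distance $\pi/(M-\tau)$ from the real axis, but no closer.

## 4. Discussion

With a minimum incubation period and mixed-exponential exposure, duration times determine $F$ when nobody is infected after departure. Under C1–C2 they give a valid upper bound on $S$ whatever happens after departure, and under C3 that bound is sharp.

The class (1.2) excludes an epidemic that is leveling off or declining before departure. The method learns the exposure curve from onsets in $(0,\tau)$, so its constants may be large when $\tau$ is small. It also treats durations as exact, whereas the Wuhan data are recorded in whole days. We have not studied its numerical performance.

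## Supplementary Material

Throughout, $\varphi(s)=\int e^{-sy}F(dy)$ and $e_t(s)=e^{st}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### S1. Derivation of Model (1.3)

A person infected at time $x$ develops symptoms at $x+Y$, where $Y\sim F$ is independent of the infection time. Onset times therefore have intensity $F*\nu$. The study includes those with onset after departure, and normalizing gives (1.3). If $w$ is constant, infections before departure contribute the density $wS(t)$ on $t>0$, which gives (1.1). The third portion contributes $F*\eta$.

### S2. Proof of Theorem 1

Rescale $\nu_2$ so that the measures $K_j=F_j*\nu_j$ agree on $(0,\infty)$. Put $v_j(t)=\int e^{rt}\varphi_j(r)\rho_j(dr)$.

**Step 1: $K_1=K_2$ on $\mathbb R$.** Under A1, choose $a>0$ with $F_1(a)=F_2(a)=0$. Then $K_j$ has density $v_j$ on $(-\infty,a)$. This function is analytic there because $\varphi_j(r)\le e^{-ra}$. Since $v_1=v_2$ on $(0,a)$, the claim follows.

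Under A2, $v_j$ and $w_j$ are entire, and $K_j$ has density $v_j$ on $(-\infty,0]$. Writing $\nu_j=w_j\,dx+q_j\delta_0-w_jI(x>0)dx$ gives

$$K_j(0,t]=\int_0^tv_j(u)\,du+q_jF_j(t)-\int_0^tF_j(t-x)w_j(x)\,dx.$$

To every order at $t=0$, the last two terms expand in non-integer powers only. Comparing integer powers gives $v_1=v_2$, and the claim follows again.

**Step 2: uniqueness of the factors.** Let $N_j(s)=q_j+\int(r-s)^{-1}\rho_j(dr)$. The distributional derivative of $\nu_j$ is $q_j\delta_0'$ plus a finite signed measure. Its transform at a nonzero imaginary $s$ is $sN_j(s)$. Step 1 therefore gives

$$\varphi_1(s)N_1(s)=\varphi_2(s)N_2(s),\qquad s\in i\mathbb R\setminus\{0\}.$$

Each $N_j$ is analytic off $[0,\infty)$ and positive on $(-\infty,0)$. Either it is a positive constant, or its imaginary part has the sign of $\operatorname{Im}s$. Hence $Q=N_2/N_1$ is analytic off $[0,\infty)$ and takes no value in $(-\infty,0]$.

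The function $\varphi_1-Q\varphi_2$ is analytic in each open quadrant of the right half-plane. It extends continuously, with value zero, to the adjoining imaginary half-axis. By reflection it vanishes identically. Since $\varphi_j>0$ on $(0,\infty)$, the identity $Q=\varphi_1/\varphi_2$ continues $Q$ analytically across $(0,\infty)$ with positive values.

Thus $z\mapsto Q(e^z)$ is entire and omits a half-line, so it is constant by Picard's theorem. Letting $s\downarrow0$ shows that $Q=1$. Hence $\varphi_1=\varphi_2$ and $N_1=N_2$, which gives $F_1=F_2$ and $\nu_1=\nu_2$. ∎

### S3. Two Technical Lemmas

Assume C1–C2, with $q=1$. The mass of $\rho$ is then at most $Z$. Write $\Psi_\omega(t)$ for the numerator of (1.4), and define

$$\Omega(x)=\int_{(x,\infty)}\omega(u-x)\,\nu(du),\qquad \psi_t(s)=\int_{(t,\infty)}e^{-s(y-t)}F(dy).$$

For $\psi\in C^1[0,Z]$, let $\psi[r,z]=\{\psi(r)-\psi(z)\}/(r-z)$, with $\psi[z,z]=\psi'(z)$. Put $\beta(z)=1+\int e^{-zx}\eta(dx)$ and

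$$\mathcal L\psi(z)=\beta(z)\psi(z)-\int\psi[r,z]\,\rho(dr),\qquad \Lambda(\psi)=\int\mathcal L\psi\,d\xi,$$

$$D_\omega(\psi)=\frac{\Lambda(\psi)}{m\Psi_\omega(0)}-\psi(0).$$

The atom of $\nu$ gives $m\Psi_\omega(0)\ge\varphi(Z)$. Hence $|D_\omega(\psi)|\le C\|\psi\|_{C^1}$ uniformly in $\omega$, and $C$ is also uniform over $\Theta_M$.

If $\rho$ consists of finitely many atoms $a_i$ with masses $\rho_i>0$, then for $z$ outside these atoms

$$\mathcal L\psi(z)=N(z)\psi(z)-\sum_i\frac{\rho_i\psi(a_i)}{a_i-z},\qquad N(z)=\beta(z)+\sum_i\frac{\rho_i}{a_i-z}.\tag{S.1}$$

**Lemma 1.** *For $\omega\in\mathcal W$ and $t\ge0$,*

$$S_\omega(t)=S(t)+D_\omega(\psi_t)+B_\omega(t),\qquad B_\omega(t)=\frac{\int_{[0,t]}\Omega(t-y)F(dy)}{m\Psi_\omega(0)}\ge0.$$

*Moreover, $B_\omega\equiv0$ if and only if $\eta=0$. For $0\le t<\tau$, we have $D_\omega(\varphi e_t)=S_\omega(t)-1$.*

*Proof.* Fubini's theorem gives $m\Psi_\omega(t)=\int\Omega(t-y)F(dy)$. For $x<0$,

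$$\int_x^0e^{-z(u-x)}e^{ru}\,du=-e_x[r,z],$$

so $\Omega(x)=\Lambda(e_x)$. Since $F$ has finite mean, the integral over $y>t$ equals $\Lambda(\psi_t)$. Also $\psi_t(0)=S(t)$, which proves the decomposition.

For $x\ge0$, only $\eta$ contributes to $\Omega(x)$. Since $\omega>0$, the integral $\int_0^\infty\Omega(x)dx$ is positive when $\eta\ne0$, and then so is $\int_0^\infty B_\omega(t)dt$. Finally, for $t<\tau$ we have $\psi_t=\varphi e_t$, $S(t)=1$ and $B_\omega(t)=0$. ∎

The next lemma controls weights that are nearly balancing. Put

$$d(\omega)=\sup_{0\le t<\tau}|S_\omega(t)-1|,\qquad V(\delta)=\sup\{|D_\omega(\psi_t)|:t\ge0,\ \omega\in\mathcal W,\ d(\omega)\le\delta\}.$$

**Lemma 2.**

*(a) $V(\delta)\to0$ as $\delta\downarrow0$. In particular, $D_\omega(\psi_t)=0$ for every balancing weight.*

*(b) If $\rho$ has finite support, then $V(\delta)\le C\delta$.*

*(c) Uniformly over $\Theta_M$, $V(\delta)\le\exp[-\{2\gamma-o(1)\}\ell/\log\ell]$ as $\ell=\log(1/\delta)\to\infty$.*

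*Proof.* Let $d(\omega)\le\delta$. By Lemma 1,

$$|D_\omega(\varphi e_t)|\le\delta,\qquad 0\le t<\tau.\tag{S.2}$$

**For (a).** Difference quotients in $t$ show that the closed span of $\{e_t:0\le t<\tau\}$ in $C^1[0,Z]$ contains all polynomials. Since $\varphi$ is positive and $C^1$, the span of the functions $\varphi e_t$ is dense too. The family $\{\psi_t:t\ge0\}$ is bounded in $C^1$, and

$$|\psi_t'(s)-\psi_t'(s')|\le\int y\min(1,y|s-s'|)\,F(dy).$$

It is therefore relatively compact, by the Arzelà–Ascoli theorem. For each $\epsilon>0$ it has a finite $\epsilon$-net in the span of the $\varphi e_t$. By (S.2), $V(\delta)\le C\epsilon+C_\epsilon\delta$, which proves (a).

**For (b).** The function $N$ is meromorphic on $\operatorname{Re}z>0$. As $z\downarrow0$, it tends to $-\infty$ or to a positive number. It therefore has finitely many zeros in $(0,Z]$. Let $E$ consist of $0$, the atoms $a_i$, and the zeros in $(0,Z)$ at which $N$ changes sign. Put $k=|E|$, $\sigma=\tau/(k+1)$ and

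$$Q(z)=\pm\prod_{a\in E}(e^{\sigma z}-e^{\sigma a}).$$

In $(0,Z)$, the functions $N$ and $Q$ change sign at the same points. By (S.1), we can choose the sign so that $\mathcal L(\varphi Q)=\varphi|NQ|$ outside the atoms.

Let $\Pi_t$ be the polynomial in $e^{\sigma z}$, of degree less than $k$, that interpolates $\psi_t/\varphi$ on $E$. Its coefficients are bounded uniformly in $t$. The remainder $R_t=\psi_t-\varphi\Pi_t$ vanishes on $E$ and is uniformly Lipschitz, so

$$|R_t(z)|\le C\operatorname{dist}(z,E)\le C\varphi(z)|Q(z)|.$$

By (S.1), $|\mathcal LR_t|\le C\mathcal L(\varphi Q)$ outside the atoms, and hence on all of $[0,Z]$ by continuity. Since $\xi\ge0$ and $R_t(0)=Q(0)=0$,

$$|D_\omega(\psi_t)|\le|D_\omega(\varphi\Pi_t)|+CD_\omega(\varphi Q).$$

Both $\Pi_t$ and $Q$ are combinations of $e_0,e_\sigma,\ldots,e_{k\sigma}$ with bounded coefficients. By (S.2), the right-hand side is at most $C\delta$.

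**For (c).** The function $t\mapsto D_\omega(\varphi e_t)$ is entire. Its derivatives at zero are $b_j=D_\omega(s^j\varphi)$, and $|b_j|\le C^{j+1}$. Let $J$ be the least integer with $J!\ge1/\delta$, so that $J\sim\ell/\log\ell$. By (S.2), the Taylor polynomial of degree $J$ is bounded on $[0,\tau]$ by $\delta+C^J/J!$.

A polynomial of degree $J$ bounded by one on $[0,\tau]$ has coefficients at most $C^J$, as its Chebyshev expansion shows. Thus, for fixed $\epsilon\in(0,1)$ and $k=\lfloor(1-\epsilon)J\rfloor$,

$$\max_{j\le k}|b_j|\le k!\,C^J\delta=\delta^{\epsilon+o(1)}.\tag{S.3}$$

Multiplying $\varphi(x+iy)$ by $e^{iy(\tau+M)/2}$ and taking real parts gives

$$|\varphi(x+iy)|\ge\cos\{(M-\tau)y/2\}\,\varphi(x),\qquad |y|<\pi/(M-\tau).$$

Fix $0<\theta<2\gamma$. The closed elliptical region with foci $0,Z$ and semi-minor axis $(Z/2)\sinh\theta$ lies in this strip. On it, $\psi_t/\varphi$ is analytic and bounded, uniformly in $t$ and $F$.

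By Bernstein's estimate (Trefethen, 2013, Theorem 8.1), a function that is analytic and bounded by $C$ on this region has $j$th Chebyshev coefficient at most $2Ce^{-j\theta}$ in absolute value. The Chebyshev sum $\Pi_t$ of degree $k$ therefore satisfies $\|\psi_t/\varphi-\Pi_t\|_{C^1}\le Ck^2e^{-k\theta}$. Its coefficients in powers of $s$ are at most $C^k$. With (S.3), we obtain

$$|D_\omega(\psi_t)|\le|D_\omega(\psi_t-\varphi\Pi_t)|+|D_\omega(\varphi\Pi_t)|\le Ck^2e^{-k\theta}+\delta^{\epsilon+o(1)}.$$

Letting $\epsilon\downarrow0$ and $\theta\uparrow2\gamma$ proves (c). ∎

### S4. Proof of Theorem 2

**For (a).** First let $\rho$ consist of atoms $a_1<\cdots<a_l$, where $l=0$ is allowed. The function $N$ in (S.1) tends to $-\infty$ just to the right of each atom and to $+\infty$ just to the left of each positive atom. Also $N(Z)\ge0$ by C2. Hence $N$ has zeros $z_i$ with

$$0\le a_1<z_1<a_2<\cdots<a_l<z_l\le Z.$$

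Define $\xi$ by the partial fraction expansion

$$\frac1s\prod_{i=1}^l\frac{s-a_i}{s-z_i}=\int\frac{\xi(dz)}{s-z}.\tag{S.4}$$

The interlacing makes the residues nonnegative, and letting $s\to\infty$ shows that they sum to one. The measure $\xi$ is concentrated on $\{0,z_1,\ldots,z_l\}$ and gives no mass to any $a_i$. By (S.1),

$$\Lambda(\psi)=\int N\psi\,d\xi-\sum_i\rho_i\psi(a_i)\int\frac{\xi(dz)}{a_i-z}.$$

If $\psi(0)=0$, every term vanishes, because $N(z_i)=0$ and (S.4) is zero at each $a_i>0$. Therefore

$$\Lambda(\psi)=\Lambda(1)\psi(0)\quad\text{for all }\psi\in C^1[0,Z].\tag{S.5}$$

For general $\rho$, round each growth rate down to a multiple of $Z/k$. The resulting measures satisfy C2 and converge weakly to $\rho$ as $k\to\infty$. Along a subsequence, the corresponding probability measures converge weakly to some $\xi$. Since $\beta$ and $\psi[r,z]$ are continuous, (S.5) passes to the limit.

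For $t<\tau$, we now have $m\Psi_\omega(t)=\Lambda(\varphi e_t)=\Lambda(1)$. Hence $\omega$ is balancing.

**For (b).** Combine Lemma 1 with Lemma 2(a).

**For (c).** Use the weight constructed in (a). In the finite case, define $\rho'$ by

$$\prod_{i=1}^l\frac{z_i-s}{a_i-s}=1+\sum_{i=1}^l\frac{\rho_i'}{a_i-s}.$$

The interlacing gives $\rho_i'>0$, and evaluation at $s=Z$ gives C2. Let $\nu'$ have growth-rate measure $\rho'$, a unit atom at zero, and no third portion. Primes will mark the objects associated with $\nu'$.

The argument for (S.5) applies to $\nu'$ with the same $a_i$, $z_i$ and $\xi$. It gives $\Lambda'(\psi)=\psi(0)$. For general $\rho$, pass to a further subsequence along which the measures $\rho'$ converge weakly. The identity is preserved, and C2 is preserved by lower semicontinuity. In both cases, $\Omega'(x)=I(x<0)$.

By (S.5), $\Omega(x)=\Lambda(1)=1+\Omega(0)$ for $x<0$. If $j$ is the density of $\eta$, then

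$$\Omega(x)=\int_0^\infty\omega(y)j(x+y)\,dy\le\eta(x,\infty),\qquad x\ge0.$$

By C3, this function is continuous, non-increasing and integrable on $[0,\infty)$. Hence $\Omega/\Lambda(1)$ is the survival function of a distribution $G$ on $[0,\infty)$ with finite mean. For every $x$, Tonelli's theorem gives

$$\Lambda(1)\,(G*\nu')(x,\infty)=\int\Omega(x-u)\,\nu'(du)=\int\Omega'(x-u)\,\nu(du)=\nu(x,\infty)<\infty.$$

Thus $\nu$ is proportional to $G*\nu'$, and $(F*G,\nu')$ gives the same $H$. This pair satisfies C1–C2 and has no third portion. Applying (b) to it completes the proof. ∎

### S5. Proofs of Theorem 3, Theorem 4(a) and the Upper Bound in Theorem 5

We use the inequality $P(\Delta_n>x)\le2e^{-2nx^2}$ of Massart (1990). The function $u\mapsto\omega(u-t)I(u>t)$ is a mixture of indicators of intervals. Hence

$$\|\Psi_{n,\omega}-\Psi_\omega\|\le2\Delta_n\quad\text{for all }\omega\in\mathcal W.\tag{S.6}$$

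By Theorem 2(c), every assertion made under C3 reduces to the case $\eta=0$, with $S^+$ in place of $S$. This reduction preserves the finite support of $\rho$. Let $\omega_0$ be a balancing weight.

**Coverage.** With probability at least $1-\alpha$, we have $\Delta_n\le\epsilon_n$. On this event, (S.6) gives $\omega_0\in\mathcal W_n$. Theorem 2(b) gives $S(t)\Psi_{\omega_0}(0)\le\Psi_{\omega_0}(t)$, so

$$S(t)\Psi_{n,\omega_0}(0)\le\Psi_{n,\omega_0}(t)+4\epsilon_n.$$

Hence $S\le U_n$. If $\eta=0$, Theorem 2(b) holds with equality, and the same argument gives $S\ge L_n$.

**Error bounds.** Put $c_0=\varphi(Z)/m$, so that $\Psi_\omega(0)\ge c_0$. If $\Delta_n\le c_0/4$, then (S.6) gives $\|S_{n,\omega}-S_\omega\|\le8\Delta_n/c_0^2$ for all $\omega$. Comparing $\hat\omega$ with $\omega_0$ gives $d(\hat\omega)\le16\Delta_n/c_0^2$. Likewise, $d(\omega)\le C(\Delta_n+\epsilon_n)$ for all $\omega\in\mathcal W_n$. When $\eta=0$, Lemma 1 now yields

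$$\begin{aligned}\|\hat S_n-S\|&\le C\Delta_n+V(C\Delta_n),\\ \|U_n-L_n\|&\le C(\Delta_n+\epsilon_n)+2V\{C(\Delta_n+\epsilon_n)\}.\end{aligned}\tag{S.7}$$

For general $\eta$, the first bound holds for $\sup_t\{S(t)-\hat S_n(t)\}$, because $B_{\hat\omega}\ge0$. If $\Delta_n>c_0/4$, the bounds hold after enlarging $C$, since all the functions take values in $[0,1]$.

Lemma 2(a) and the Glivenko–Cantelli theorem complete the proof of Theorem 3. Lemma 2(b) gives Theorem 4(a).

On $\Theta_M$ we have $c_0\ge e^{-ZM}/(1+ZM)$, so the constants in (S.7) are uniform. Also $\Delta_n\le(\log n/n)^{1/2}$ except with probability at most $2n^{-2}$. Lemma 2(c), with $\ell\sim\frac12\log n$, gives the upper bound in Theorem 5. ∎

### S6. Proofs of the Lower Bounds

#### S6.1 A Perturbation Lemma

**Lemma 3.** *Let $(F,\nu)\in\Theta_M$, with $\rho\ne0$ and strict inequality in C2. Suppose that $F$ dominates a positive multiple of Lebesgue measure on $[\tau,M]$, and that $\varphi(s_0)=0$ with $\operatorname{Im}s_0>0$. There are constants $\epsilon_0,c,C>0$ with the following property.*

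*Let $\epsilon>0$, and let $\chi$ be a bounded measurable complex function on the support of $\rho$ with $\epsilon(1+\|\chi\|)\le\epsilon_0$. Put $s_\epsilon=s_0+\epsilon$. Then some $(F_\epsilon,\nu_\epsilon)\in\Theta_M$, with duration distribution $H_\epsilon$, satisfies*

$$\|F_\epsilon-F\|\ge c\epsilon,\qquad \left|\frac{dH_\epsilon}{dH}-1\right|\le C\epsilon\,\mathcal E,$$

*where*

$$\mathcal E=\sup_{-M\le x\le0}\left|\int e^{rx}\chi(r)\rho(dr)-e^{s_\epsilon x}\right|.$$

*Proof.* We first move the zero from $s_0$ to $s_\epsilon$. Put

$$u_\epsilon(s)=\frac{(s-s_0)(s-\bar s_0)}{(s-s_\epsilon)(s-\bar s_\epsilon)},\qquad \varphi_\epsilon(s)=\frac{u_\epsilon(0)\varphi(s)}{u_\epsilon(s)}.$$

The function $\varphi(s)/(s-s_0)$ is the Laplace transform of $t\mapsto\int_{[0,t]}e^{s_0(t-y)}F(dy)$. This function of $t$ is bounded and vanishes outside $[\tau,M]$, because $\varphi(s_0)=0$. Expanding $1/u_\epsilon$ in partial fractions shows that $\varphi_\epsilon$ is the transform of $u_\epsilon(0)F$ plus a real density of size $O(\epsilon)$ on $[\tau,M]$. For small $\epsilon$, this measure is nonnegative. Since $\varphi_\epsilon(0)=1$, it is a distribution $F_\epsilon$.

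For real $s$,

$$\partial_\epsilon\log\varphi_\epsilon(s)\big|_{\epsilon=0}=-2\operatorname{Re}\{s_0^{-1}+(s-s_0)^{-1}\}.$$

This is nonzero at some $s$. At that point, integration by parts gives $|\varphi_\epsilon(s)-\varphi(s)|\le C\|F_\epsilon-F\|$. Hence $\|F_\epsilon-F\|\ge c\epsilon$.

Next we compensate in the exposure curve. With $N(s)=1+\int(r-s)^{-1}\rho(dr)$, partial fractions give

$$N(s)u_\epsilon(s)=1+\int\frac{u_\epsilon(r)\rho(dr)}{r-s}+\frac{\kappa_\epsilon}{s_\epsilon-s}+\frac{\bar\kappa_\epsilon}{\bar s_\epsilon-s},\qquad \kappa_\epsilon=O(\epsilon).$$

Extend $w$ to $\mathbb R$ by its formula in (1.2), and put

$$w^*(x)=\int e^{rx}u_\epsilon(r)\rho(dr)+2\operatorname{Re}(\kappa_\epsilon e^{s_\epsilon x}).$$

For large $\operatorname{Re}s$, the measures $\delta_0-wI(x>0)dx$ and $\delta_0-w^*I(x>0)dx$ have transforms $N$ and $Nu_\epsilon$. Therefore

$$F_\epsilon*\{\delta_0-w^*I(x>0)dx\}=u_\epsilon(0)\,F*\{\delta_0-wI(x>0)dx\}.$$

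Also $F_\epsilon*w^*=u_\epsilon(0)F*w$, because $\varphi_\epsilon(s_\epsilon)=0$. Adding the two identities gives

$$F_\epsilon*\{\delta_0+w^*I(x<0)dx\}=u_\epsilon(0)\,F*\nu.\tag{S.8}$$

Finally we replace $w^*$ by an admissible curve. Let $\nu_\epsilon$ have a unit atom at zero, no third portion, and growth-rate measure

$$\{u_\epsilon(r)+2\operatorname{Re}(\kappa_\epsilon\chi(r))\}\,\rho(dr).$$

The factor in braces is $1+O(\epsilon_0)$. For small $\epsilon_0$, this measure is therefore nonnegative and satisfies C2. Its exposure curve differs from $w^*$ by at most $C\epsilon\mathcal E$ on $[-M,0]$.

By (S.8), the restriction of $F_\epsilon*\nu_\epsilon-u_\epsilon(0)F*\nu$ to $(0,\infty)$ has a density bounded by $C\epsilon\mathcal E$ and supported in $(0,M]$. The measure $F*\nu$ dominates a positive multiple of Lebesgue measure on $(0,M]$, since it dominates $F$ and has density at least $w(-M)>0$ on $(0,\tau)$. As $\epsilon\mathcal E\le C\epsilon_0$, normalizing gives the bound on $dH_\epsilon/dH$. ∎

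If $|dH_\epsilon/dH-1|\le a$, then the $\chi^2$ divergence between the two laws of the sample is at most $(1+a^2)^n-1$. Their total variation distance therefore satisfies

$$\mathrm{TV}\le\tfrac12(e^{na^2}-1)^{1/2}.\tag{S.9}$$

#### S6.2 Proof of Theorem 4(b)

The function $\varphi$ is entire of exponential type. If it had no zero, Hadamard's factorization theorem would make $F$ a point mass. Since $\varphi>0$ on $\mathbb R$, it has a zero $s_0$ with $\operatorname{Im}s_0>0$.

The functions $x\mapsto\int e^{rx}\chi(r)\rho(dr)$, with $\chi$ bounded, are dense in $C[-M,0]$. Indeed, suppose that a complex measure $\lambda$ annihilates them. The entire function $r\mapsto\int e^{rx}\lambda(dx)$ then vanishes on the support of $\rho$, which has an accumulation point. Hence $\lambda=0$.

Given $\zeta>0$, we can therefore fix $\chi$ so that $\mathcal E\le\zeta+O(\epsilon)$. Apply Lemma 3 with $\epsilon=A/(c\sqrt n)$. Then $\|F_\epsilon-F\|\ge An^{-1/2}$. By (S.9), $\limsup_n\mathrm{TV}$ tends to zero as $\zeta\downarrow0$. Under $(F,\nu)$, the band contains both $1-F$ and $1-F_\epsilon$ with probability at least $1-2\alpha-\mathrm{TV}$. Letting $n\to\infty$ and then $\zeta\downarrow0$ proves the claim. ∎

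#### S6.3 Proof of the Lower Bound in Theorem 5

Fix $\theta>2\gamma$. Choose $R<Z$ with $(R/2)\sinh\theta>\pi/(M-\tau)$. The point $s_*=R/2+i\pi/(M-\tau)$ then lies strictly inside the ellipse with foci $0,R$ and semi-minor axis $(R/2)\sinh\theta$.

Consider the distribution on $\{\tau,M\}$ with masses proportional to $e^{R\tau/2}$ and $e^{RM/2}$. Its Laplace transform vanishes at $s_*$. Mix it with a small multiple of the uniform distribution on $[\tau,M]$ to obtain $F$. By Hurwitz's theorem, $\varphi$ still has a zero $s_0$ strictly inside the ellipse, with $\operatorname{Im}s_0>0$.

Let $\rho$ be $(Z-R)/2$ times the arcsine distribution on $[0,R]$. Then C2 holds strictly. Let $P_j$ be the Chebyshev polynomials of $[0,R]$, and put

$$\epsilon=k^{-2}e^{-k\theta},\qquad \chi(r)=\frac2{Z-R}\Big\{1+2\sum_{j=1}^{k-1}P_j(s_\epsilon)P_j(r)\Big\}.$$

For large $k$, the point $s_\epsilon$ lies inside the ellipse, so $|P_j(s_\epsilon)|\le e^{j\theta}$. Thus $\epsilon(1+\|\chi\|)=O(1/k)$, and Lemma 3 applies.

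By orthogonality, $\int\Pi\chi\,d\rho=\Pi(s_\epsilon)$ for every polynomial $\Pi$ of degree less than $k$. Applying this to the Taylor polynomial of $r\mapsto e^{rx}$ gives $\mathcal E\le(1+\|\chi\|)C^k/k!$. Hence $|dH_\epsilon/dH-1|\le C^k/k!$.

Let $k$ be the least integer with $C^k/k!\le n^{-1/2}/\log n$. Then $k\sim\log n/(2\log\log n)$, and $\mathrm{TV}\to0$ by (S.9). By the triangle inequality, the larger of the risks of any estimator at the two pairs is at least

$$\tfrac12\|F_\epsilon-F\|(1-\mathrm{TV})\ge\exp\left[-\left\{\frac\theta2+o(1)\right\}\frac{\log n}{\log\log n}\right].$$

Letting $\theta\downarrow2\gamma$ completes the proof. ∎

## References

Arntzen, V. H., Fiocco, M., Leitzinger, N. and Geskus, R. B. (2023). Towards robust and accurate estimates of the incubation time distribution, with focus on upper tail probabilities and SARS-CoV-2 infection. *Statistics in Medicine* **42**, 2341–2360.

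Deng, Y., You, C., Liu, Y., Qin, J. and Zhou, X.-H. (2021). Estimation of incubation period and generation time based on observed length-biased epidemic cohort with censoring for COVID-19 outbreak in China. *Biometrics* **77**, 929–941.

Groeneboom, P. (2024). Nonparametric estimation of the incubation time distribution. *Electronic Journal of Statistics* **18**, 1917–1969.

Kwaśnicki, M. (2019). Fluctuation theory for Lévy processes with completely monotone jumps. *Electronic Journal of Probability* **24**. arXiv:1811.06617.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* **18**, 1269–1283.

Qin, J., You, C., Lin, Q., Hu, T., Yu, S. and Zhou, X.-H. (2020). Estimation of incubation period distribution of COVID-19 using disease onset forward time: a novel cross-sectional and forward follow-up study. *Science Advances* **6**, eabc1202.

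Rogers, L. C. G. (1983). Wiener–Hopf factorization of diffusions and Lévy processes. *Proceedings of the London Mathematical Society* **47**, 177–191.

Schwarz, M. and Van Bellegem, S. (2010). Consistent density deconvolution under partially known error distribution. *Statistics & Probability Letters* **80**, 236–241.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM, Philadelphia.

Wang, C., Li, P., Liu, Y., Zhou, X.-H. and Qin, J. (2022). Hypothesis test on a mixture forward–incubation-time epidemic model with application to COVID-19 outbreak. arXiv preprint.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* **48**, 1981–2007.

Zhang, Y. and Volgushev, S. (2025). On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.

Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.

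Zhao, Q., Ju, N., Bacallado, S. and Shah, R. D. (2021). BETS: the dangers of selection bias in early analyses of the coronavirus disease (COVID-19) pandemic. *Annals of Applied Statistics* **15**, 363–390.
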